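\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Rounding hypergraph matchings beyond the nibble, and almost stable coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Markets with coalitions of three or more agents need not have a stable matching, but under acyclic preferences they have a fractional one. We study how much is lost in rounding. Fix $k$, and let $x$ be a fractional matching in a hypergraph with edges of size at most $k$. We prove that if the edges containing any nonempty set $S$ have total weight at most $\delta^{|S|-1}$, then $(1-O(\delta\log^2(1/\delta)))x$ is a convex combination of matchings. The loss is independent of the number of vertices and optimal up to the logarithmic factor. This removes the square root on pair codegrees from the best bounds obtained by the R\"odl nibble.

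We derive two existence theorems for markets with acyclic preferences and coalitions of size at most $k$. First, after an $O(\log^2t/t)$ fraction of the agents is set aside, the coalitions blocking a suitable matching are covered by a family of non-singleton sets in which each agent lies in at most $t^{r-1}$ sets of size $r$. Second, if every nonempty set $S$ of the $n$ agents lies in at most $\Delta\delta^{|S|-1}$ coalitions, then some matching has at most $n\Delta\delta^{1-o(1)}$ blocking coalitions. For $k\ge3$ these bounds are optimal up to the factors $\log^2t$ and $\delta^{-o(1)}$, already for cyclic $k$-dimensional matching with incomplete lists.
\end{abstract}

\section{Introduction}

Gale and Shapley \cite{GS} proved that every two-sided market with linearly ordered preferences has a stable matching. Their theorem needs both assumptions: agents rank their options, and each coalition is a pair drawn from two sides. Farczadi, Georgiou and K\"onemann \cite{FGK} examined what happens when either is dropped. They allowed the preferences on one side to be arbitrary binary relations. For asymmetric relations they gave a polytope whose points can all be rounded to stable matchings.

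They then turned to Knuth's question \cite{Knuth} about three sides, in its cyclic form \textsc{c3DSM}, where dogs rank men, men rank women, and women rank dogs. They showed that it is NP-complete to decide whether a fixed matching of dogs and men extends to a stable matching. Lam and Plaxton \cite{LP} later proved that \textsc{c3DSM} instances need not have a stable matching at all.

This leaves the question of how much stability can be guaranteed with larger coalitions. We approach it by the polyhedral route. Scarf's lemma supplies a fractional stable matching in every hypergraph with linearly ordered preferences \cite{AF}, and the difficulty is to round it. Rounding errors are expensive, since one agent who is wrongly left unmatched may block through most of its coalitions. The standard tool for rounding in hypergraphs, the R\"odl nibble, leaves too many agents unmatched to give the correct rates.

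\medskip
\noindent\textbf{Contributions.} Throughout, edges and coalitions have between $2$ and $k$ members, and implicit constants depend only on $k$. For weights $x\ge0$ on the edges, let $x(S)$ be the total weight of the edges containing $S$. We call $x$ \emph{$\delta$-spread} if $x(S)\le\delta^{|S|-1}$ for every nonempty $S$. In particular, $x$ is then a fractional matching. Our main result is proved in Section~\ref{sec:round}.

\begin{theorem}\label{thm:round}
Let $0<\delta\le1/2$ and let $x$ be $\delta$-spread. There is a random matching $M$ in the support of $x$ such that, for every edge $e$,
\[
\Pr[e\in M]\ \ge\ \bigl(1-O(\delta\log^2(1/\delta))\bigr)\,x_e .
\]
\end{theorem}

A loss of order $\delta$ is unavoidable. The uniform fractional perfect matching of the complete $k$-uniform hypergraph on $m$ vertices is $\frac{k-1}{m-1}$-spread, and every matching misses a vertex when $k\nmid m$.

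For comparison with earlier work, take a $\Delta$-regular $k$-uniform hypergraph in which every $r$-set lies in at most $\Delta_r$ edges. Theorem~\ref{thm:round} gives a matching that misses an $O(\delta\log^2(2/\delta))$ fraction of the vertices, where
\begin{equation}\label{eq:delta}
\delta=\max_{2\le r\le k}(\Delta_r/\Delta)^{1/(r-1)} .
\end{equation}
The best nibble bound \cite{GK} has $\max\{\delta,\sqrt{\Delta_2/\Delta}\}$ in place of $\delta$. For example, with $n$ vertices and no parallel edges, we leave $O(n^{k-1}\log^2n/\Delta)$ vertices uncovered. At constant density this is $O(\log^2n)$, where the nibble bound is $n^{1/2+o(1)}$.

Section~\ref{sec:stable} applies the rounding to markets. Call a family $\Fcal$ of sets of agents \emph{$t$-thin} if its members have size at least two and, for every $r$, each agent lies in at most $t^{r-1}$ members of size $r$. The next theorem makes no assumption on which coalitions are available.

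\begin{theorem}\label{thm:local}
Let $t\ge2$. Every market with $n$ agents and acyclic preferences has a matching $M$, a set $X$ of $O(n\log^2t/t)$ agents unmatched by $M$, and a $t$-thin family $\Fcal$, such that every coalition blocking $M$ meets $X$ or contains a member of $\Fcal$.
\end{theorem}

Thus exact stability can be achieved by removing an arbitrarily small fraction of the agents and barring each remaining agent from deviating together with a bounded number of others.

If no agent is set aside, we can still bound the number of blocking coalitions. Here we allow arbitrary binary relations, as in \cite{FGK}. The \emph{defect} $\df(v)$, defined in Section~\ref{sec:markets}, is zero exactly when the relation of $v$ is acyclic.

\begin{theorem}\label{thm:count}
Let $0<\delta\le1/2$. Suppose that in a market with $n$ agents every nonempty set $S$ lies in at most $\Delta\delta^{|S|-1}$ coalitions. Then some matching has at most
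\[
n\Delta\,\delta\,e^{O(\sqrt{\log(1/\delta)})}+\sum_v\df(v)
\]
blocking coalitions.
\end{theorem}

In a regular market with acyclic preferences, a $\delta^{1-o(1)}$ fraction of the coalitions block, however large and sparse the market is. For cyclic three-dimensional matching with lists of length at most $d$, the bound is $nd^{1+o(1)}$. Section~\ref{sec:lower} shows that the exponents in both theorems are correct.

\begin{theorem}\label{thm:lower}
Let $k\ge3$. For all sufficiently large $d$ there is a cyclic $k$-dimensional market, with complete strict lists and $d$ agents per side, in which every matching has $\Omega(d^{k-1})$ blocking coalitions. Disjoint unions of such markets force $|X|=\Omega(n/t)$ in Theorem~\ref{thm:local}, and $\Omega(n\Delta\delta)$ blocking coalitions in Theorem~\ref{thm:count}.
\end{theorem}

Theorems~\ref{thm:local} and~\ref{thm:count} are existence results. They use Scarf's lemma, and we claim no efficient algorithm.

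\medskip
\noindent\textbf{Related work.} Frankl and R\"odl \cite{FR} and Pippenger showed that regular hypergraphs with small codegrees have nearly perfect matchings. Kahn \cite{Kahn} gave the version for fractional matchings, of which Theorem~\ref{thm:round} is a quantitative form. Explicit rates were obtained by Alon, Kim and Spencer \cite{AKS}, Kostochka and R\"odl \cite{KR}, Vu \cite{Vu}, and Gould and Kelly \cite{GK}. The last authors regard their bound as the limit of pure nibble methods. For $k>3$ and $\Delta$ not too small in terms of $n$, Kang, K\"uhn, Methuku and Osthus \cite{KKMO} gain a small power over $(\Delta_2/\Delta)^{1/(k-1)}$. Their bound remains better than ours for hypergraphs close to linear.

Our process is a random greedy matching that restores all vertex loads exactly after each step, by a least-squares correction. Martingale weight updates were used to control marginals in online edge colouring by Blikstad, Svensson, Vintan and Wajc \cite{BSVW}. The jump-and-drift form of the process resembles the localization schemes of Chen and Eldan \cite{CE}.

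Non-existence and hardness for three-sided stable matching go back to \cite{Alkan,NH}, and to Bir\'o and McDermid \cite{BM} for cyclic incomplete lists. Cseh and Juhos \cite{CJ} extended the study of binary relations in \cite{FGK}. Counting blocking sets is a standard measure of instability \cite{ABM}. Rounding Scarf's solution is the method of Nguyen and Vohra \cite{NV} and Cs\'aji \cite{Csaji}, who obtain exact stability by changing capacities; our matchings respect the capacities.

Ostrovsky and Rosenbaum \cite{OR} find in polynomial time a three-sided matching that about $5/9$ of the triples block at worst. Theorem~3.3 of their preprint asserts that a constant fraction can be unavoidable, which is incompatible with Theorem~\ref{thm:count}. Their example is a blow-up of a small unsolvable instance, and a blow-up can imitate a fractional stable matching of that instance.

\section{Definitions and notation}

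A hypergraph $(V,E)$ has $n$ vertices and finitely many edges, possibly parallel. A \emph{matching} is a set of disjoint edges. We write $x(v)$ and $x(uv)$ for $x(\{v\})$ and $x(\{u,v\})$. For a vector $\varphi$ indexed by vertices and a set $g$, we write $\varphi[g]=\sum_{v\in g}\varphi_v$. Logarithms are natural.

\subsection{Markets with general preferences}\label{sec:markets}

A \emph{market} is a hypergraph whose vertices are \emph{agents} and whose edges are \emph{coalitions}. Each agent $v$ has an irreflexive binary relation $\succ_v$ on the coalitions containing it. We read $e\succ_vf$ as saying that $v$ would leave $f$ for $e$. A coalition $e$ \emph{blocks} a matching $M$ if every $v\in e$ is unmatched or has $e\succ_vM(v)$, where $M(v)$ is the coalition of $v$ in $M$.

In a \emph{cyclic $k$-dimensional market} the agents form $k$ sides, indexed modulo $k$. Each agent has a strict list of agents of the next side. A coalition has one agent per side, each listing its successor, and agents compare coalitions by that successor alone. The word cyclic refers to the sides: each relation $\succ_v$ is acyclic. If the lists have length at most $d$, then every nonempty $S$ lies in at most $d^{k-|S|}$ coalitions.

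The \emph{defect} $\df(v)$ is the least $c$ such that every nonempty set $F$ of coalitions of $v$ has a member $f$ with $|\{e\in F:e\succ_vf\}|\le c$.

\begin{lemma}\label{lem:linear}
There are linear orders $>_v$ such that, for every matching, all but at most $\sum_v\df(v)$ of its blocking coalitions also block under these orders.
\end{lemma}

\begin{proof}
Build $>_v$ from the top, each time taking a coalition beaten by at most $\df(v)$ of the remaining ones. If $e$ blocks $M$ only under the original relations, then some $v\in e$ has $M(v)>_ve$ and $e\succ_vM(v)$. Each $v$ accounts for at most $\df(v)$ such coalitions. \qed
\end{proof}

The defect term in Theorem~\ref{thm:count} cannot be dropped. Take $m$ men with a common list and $m$ women whose relations are regular tournaments. In every matching the $i$th woman is in at least $(m+1)/2-i$ blocking pairs. This gives $\Omega(m^2)$ pairs, while the first term of the bound is $m^{1+o(1)}$.

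\subsection{Scarf's lemma}

We use the following standard form; see also \cite{NV,Csaji}.

\begin{lemma}[Scarf \cite{Scarf}]\label{lem:scarf}
Let $A$ be a nonnegative matrix with no zero column, and let $b$ be a positive vector. Suppose that each row strictly ranks the columns in its support. Then there is $x\ge0$ with $Ax\le b$ such that every column $c$ is \emph{dominated} in some row whose support contains it. That is, the row is tight, and every column $c'$ in its support with $x_{c'}>0$ is ranked at least as high as $c$.
\end{lemma}

\section{Rounding spread matchings (Proof of Theorem~\ref{thm:round})}\label{sec:round}

We prove a version with several levels of spread, which Theorem~\ref{thm:count} will need. On a first reading one may take $J=0$.

\begin{theorem}\label{thm:layer}
There is a constant $C_0=C_0(k)$ with the following property. Let $J\ge0$ be an integer, $T\ge1$ and $K=C_0(J+1)k^{2J}T^2$. Let $q_0=1$ and $0<q_{j+1}\le q_j/2$, and put $\delta_j=q_{j+1}/K$, for $0\le j\le J$. Suppose that the edge weights $x^0,\dots,x^J\ge0$ satisfy, for every $j$,
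\begin{align}
x^0(v)+\dots+x^j(v)&\le1-q_{j+1}&&(v\in V),\label{eq:tail}\\
x^j(S)&\le q_j\delta_j^{|S|-1}&&(|S|\ge2).\label{eq:cap}
\end{align}
Then there is a random matching $M$ in the support of $\sum_jx^j$ with
\[
\Pr[e\in M]\ge\bigl(1-2^k(J+1)\exp(-T)\bigr)\sum_jx^j_e\qquad(e\in E).
\]
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:round}.} We may assume that $\delta$ is small in terms of $k$, since otherwise the claim is vacuous for a large implicit constant. Apply Theorem~\ref{thm:layer} with $J=0$, $T=\log(1/\delta)$, $q_1=K\delta$ and $x^0=(1-q_1)x$. \qed

\medskip
The idea behind Theorem~\ref{thm:layer} is as follows. Selecting an edge removes weight from the neighbouring vertices, and we restore it by reweighting the surviving edges. This is difficult only in directions $\varphi$ for which $\varphi[g]$ is small on most edges $g$. Selecting a random edge hardly disturbs those directions. Identity~\eqref{eq:key} makes this precise.

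Put $\eta=k^{2J}/K$. The implicit constants below do not depend on $C_0$, which is chosen last and makes $\eta$ as small as we need.

\subsection{The process}

We work with weighted \emph{items}. For each $e$ and $j$ with $x^j_e>0$, there is an item of \emph{level} $j$ with vertex set $e$ and initial weight $x^j_e$. Each vertex $v$ also has a \emph{loop} $\{v\}$, of level $J+1$ and initial weight $1-\sum_jx^j(v)$.

Let $y_g$ be the current weight of item $g$. We write $y(S)$, $y^j(S)$ and $y^{\ge j}(S)$ for the weight of the items containing $S$, taken over all levels, level $j$, and levels at least $j$. Matched vertices leave the process, and every remaining vertex will have $y(v)=1$.

Time is continuous and divided into stages $i=0,\dots,J$, each of length $T$. In stage $i$ the items of level $i$ are \emph{active}. For the rest of this section, sums over $e$ range over the active items. Let $a(S)$ be the weight of the active items that \emph{meet} $S$, so that $a(S)\le|S|$. At time $\tau$, set
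\[
s_v=\exp\Bigl(-\int_0^\tau a(v)\Bigr),\qquad s_S=\prod_{v\in S}s_v,\qquad\theta_j=\exp(-\tau_j),
\]
where $\tau_j$ is the time for which level $j$ has been active so far. During stage $i$ we maintain
\begin{align}
s_v\,y^{\ge j}(v)&\ge q_j/2&&(i<j\le J+1),\label{eq:I1}\\
s_S\,y^j(S)&\le3\theta_jq_j\delta_j^{|S|-1}&&(i\le j\le J,\ |S|\ge2).\label{eq:I2}
\end{align}
Both hold strictly at the start, by \eqref{eq:tail} and \eqref{eq:cap}.

For an active item $e$ and a vertex $u\notin e$, let
\[
d^e_u=\sum_{g\ni u,\ g\cap e\ne\emptyset}y_g,\qquad Q_e(\varphi)=\sum_{g\cap e=\emptyset}y_g\,\varphi[g]^2 .
\]
We also use $Q_\emptyset$, in which all items appear. Loops have positive weight by \eqref{eq:I1}, so $Q_e$ is positive definite on the vertices outside $e$. Hence there is a unique vector $h^e$ that vanishes on $e$ and satisfies
\begin{equation}\label{eq:h}
\sum_{g\ni u,\ g\cap e=\emptyset}y_g\,h^e[g]=d^e_u\qquad(u\notin e).
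\end{equation}
We set $d^e_u=0$ for $u\in e$. The process has three rules.

\begin{itemize}
\item[--] \emph{Selection.} Each active item $e$ is selected at rate $y_e$. Its edge joins $M$, and its vertices and all items meeting it are removed. Every other weight $y_g$ is multiplied by $1+h^e[g]$.

\item[--] \emph{Drift.} Between selections the weights follow
\begin{equation}\label{eq:drift}
\dot y_g=y_g\Bigl(a(g)-\mathbf 1[g\text{ active}]-\sum_{e\cap g=\emptyset}y_e\,h^e[g]\Bigr).
\end{equation}

\item[--] \emph{Discarding.} To discard an item is to remove it and add its weight to the loop of each of its vertices. Whenever \eqref{eq:I1} or \eqref{eq:I2} becomes tight or violated, we discard all non-loop items containing the vertex $v$ or set $S$ concerned. At the end of a stage we discard the remaining active items.
\end{itemize}

Selections preserve $y(u)=1$ by \eqref{eq:h}, and discarding clearly does so. Summing \eqref{eq:drift} over $g\ni u$ gives
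\[
\dot y(u)=a(u)y(u)+\sum_ey_ed^e_u-a(u)-\sum_ey_ed^e_u=a(u)(y(u)-1),
\]
so the drift preserves it too.

Discarding never lowers the left side of \eqref{eq:I1} or raises that of \eqref{eq:I2}. It also restores the condition that triggered it. For \eqref{eq:I2} the left side becomes zero. For \eqref{eq:I1} it becomes $s_v$, which is continuous in time and was at least $q_j/2$ until then. In both cases the left side stays constant afterwards.

Lemma~\ref{lem:h} will show that $|h^e[g]|\le1/2$, so the weights of surviving items stay positive. The right side of \eqref{eq:drift} is smooth in $y$, and there are finitely many selections and discards. The process is therefore well defined.

\subsection{The corrections are small}

Fix a moment in stage $i$ at which \eqref{eq:I1} and \eqref{eq:I2} hold.

\begin{lemma}\label{lem:pairs}
For distinct vertices $u,v$ and $i<j\le J$,
\[
s_u\ge K\delta_i/2,\qquad s_u\,y(uv)\le12\delta_i,\qquad s_u\,y^{\ge j}(uv)\le8\delta_j\,y^{\ge j}(v).
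\]
In particular, $y(uv)\le24/K$ and $y^{\ge j}(uv)\le16\,y^{\ge j}(v)/K$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:I1} with $j=i+1$, since $y^{\ge i+1}(u)\le1$. In the same way $s_v\ge q_i/2$ at the start of the stage. As $a(v)\le1$, we now have $s_v\ge\theta_iq_i/2$. Together these give $\theta_lq_l\le2s_v$ for all $l\ge i$. So \eqref{eq:I2} yields $s_uy^l(uv)\le6\delta_l$, and summing over $l\ge i$ proves the second bound. Finally, summing \eqref{eq:I2} over $l\ge j$ gives $s_us_vy^{\ge j}(uv)\le4q_j\delta_j$, and $q_j\le2s_vy^{\ge j}(v)$ by \eqref{eq:I1}. \qed
\end{proof}

For a vector $\mu$ on the vertices and $j\le J$, define
\[
\|\mu\|_{(j)}=\max\Bigl\{\sum_v|\mu_v|,\ \max_v\frac{s_v|\mu_v|}{16\delta_j}\Bigr\}.
\]

\begin{lemma}\label{lem:energy}
Let $e$ be an active item or the empty set, and let $\mu$ vanish on $e$. Then for every $\varphi$,
\[
\ip\mu\varphi^2\le O(\eta)\,\|\mu\|_{(i)}^2\,Q_e(\varphi).
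\]
\end{lemma}

\begin{proof}
We describe a step that will be applied for $j=i+1,\dots,J+1$. Suppose that $\mu$ vanishes on $e$ and $\|\mu\|_{(j-1)}\le\rho$. Let $z$ be the restriction of $y$ to the items of level at least $j$ that avoid $e$. By Lemma~\ref{lem:pairs} and \eqref{eq:I1}, each $v\notin e$ has
\[
z(v)\ge y^{\ge j}(v)/2\ge q_j/(4s_v).
\]
For items $g$ and vertices $u,v$ that avoid $e$, put
\[
c_g=\sum_{v\in g}\frac{\mu_v}{z(v)},\qquad\mu'_u=-\sum_{v\ne u}\mu_v\frac{z(uv)}{z(v)},
\]
and let $\mu'$ vanish on $e$. Comparing the coefficients of each $\varphi_u$ shows that
\[
\ip\mu\varphi=\sum_gz_gc_g\,\varphi[g]+\ip{\mu'}\varphi .
\]
Moreover,
\[
\sum_gz_gc_g^2\le k\sum_{v\notin e}\frac{\mu_v^2}{z(v)}\le\frac{64k\rho^2\delta_{j-1}}{q_j}=\frac{64k\rho^2}K .
\]
By Cauchy--Schwarz, $\sum_gz_gc_g\varphi[g]=O(\rho\sqrt{Q_e(\varphi)/K})$.

If $j=J+1$, then $z$ consists of loops and $\mu'=0$. Otherwise $\sum_u|\mu'_u|\le(k-1)\rho$, and Lemma~\ref{lem:pairs} gives $s_u|\mu'_u|\le16\delta_j\rho$. So $\|\mu'\|_{(j)}\le k\rho$, and we repeat with $\mu'$. There are at most $J+1$ steps, and their values of $\rho$ sum to at most $2k^J\|\mu\|_{(i)}$. \qed
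\end{proof}

\begin{lemma}\label{lem:h}
For every vertex $u$ we have $\max_e|h^e_u|=O(\eta)$ and $\sum_ey_e(h^e_u)^2=O(\eta)$.
\end{lemma}

\begin{proof}
Let $P^u$ be the vector with $P^u_v=y(uv)$ for $v\ne u$ and $P^u_u=0$. Lemma~\ref{lem:pairs} gives $\|P^u\|_{(i)}\le k$. Since $0\le d^e\le\sum_{w\in e}P^w$, we also have $\|d^e\|_{(i)}\le k^2$ and $d^e_u=O(1/K)$.

By \eqref{eq:h}, $Q_e(h^e)=\ip{d^e}{h^e}$. Lemma~\ref{lem:energy} therefore gives $Q_e(h^e)=O(\eta)$. For $u\notin e$, equation \eqref{eq:h} reads
\[
(1-d^e_u)\,h^e_u+\ip{\tilde P^u}{h^e}=d^e_u ,
\]
where $\tilde P^u$ is defined like $P^u$ but counts only items avoiding $e$. The inner product is $O(\eta)$ by Lemma~\ref{lem:energy}, which proves the first claim. The entries of $P^u-\tilde P^u$ are nonnegative and sum to at most $kd^e_u$, so we also obtain
\begin{equation}\label{eq:local}
h^e_u=-\ip{P^u}{h^e}+O(d^e_u)\qquad(u\notin e).
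\end{equation}

Now fix $u$, and let $\psi$ solve $\sum_{g\ni v}y_g\psi[g]=P^u_v$ for all $v$. This vector does not depend on $e$. As before, $Q_\emptyset(\psi)=\ip{P^u}\psi$ implies $Q_\emptyset(\psi)=O(\eta)$. By the choice of $\psi$,
\[
\ip{P^u}{h^e}=\sum_gy_g\,\psi[g]\,h^e[g].
\]
By \eqref{eq:h}, the items avoiding $e$ contribute
\[
\sum_{v\notin e}\psi_vd^e_v=\sum_{g\cap e\ne\emptyset}y_g\,\psi[g\setminus e]=\sum_{g\cap e\ne\emptyset}y_g\,\psi[g]-\psi[e],
\]
where the last step uses $y(v)=1$ for $v\in e$. Hence
\begin{equation}\label{eq:key}
\ip{P^u}{h^e}=-\psi[e]+\sum_{g\cap e\ne\emptyset}y_g\,(1+h^e[g])\,\psi[g].
\end{equation}
The items meeting any given item have total weight at most $k$, and $|h^e[g]|\le1$. By Cauchy--Schwarz,
\[
\sum_ey_e\ip{P^u}{h^e}^2\le2\sum_ey_e\psi[e]^2+8k\sum_ey_e\sum_{g\cap e\ne\emptyset}y_g\psi[g]^2\le(2+8k^2)\,Q_\emptyset(\psi).
\]
Also $\sum_ey_ed^e_u\le k$, so $\sum_ey_e(d^e_u)^2=O(1/K)$. The second claim now follows from \eqref{eq:local}. \qed
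\end{proof}

\subsection{Little weight is discarded}

The conditions \eqref{eq:I1} and \eqref{eq:I2} may well be triggered somewhere in a large hypergraph. We only bound their effect on one item at a time, which keeps the result independent of $n$.

\begin{lemma}\label{lem:discard}
Let $f$ be a non-loop item with initial weight $x_f$. Fix one condition \eqref{eq:I1} with $v\in f$, or one condition \eqref{eq:I2} with $S\subseteq f$. The expected weight of $f$ discarded because of this condition is at most $\exp(-T)\,x_f$.
\end{lemma}

\begin{proof}
We treat both cases through a quantity $N=b+\kappa\sum_{g\in\Gcal}y_g$ and an exponent $p$.
\begin{itemize}
\item[--] For \eqref{eq:I1}, put $S=\{v\}$ and let $\Gcal$ consist of the items of level at least $j$ containing $v$. Take $\kappa=s_v$, $b=0$ and $p=-3T$.
\item[--] For \eqref{eq:I2}, let $\Gcal$ consist of the items of level $j$ containing $S$. Take $\kappa=s_S/\theta_j$, $b=q_j\delta_j^{|S|-1}$ and $p=3T$.
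\end{itemize}
Let $N_0$ be the initial value of $N$. When the condition is triggered, $N\le N_0/2$ in the first case and $N\ge4b\ge2N_0$ in the second. Either way,
\begin{equation}\label{eq:trigger}
(N/N_0)^p\ge2^{3T}\ge\exp(2T).
\end{equation}

Consider a time at which $f$ is present and the condition is in force. Selecting an item $e$ disjoint from $S$ multiplies $N$ by $1+D_e$, where $D_e=\alpha_e-\beta_e$ and
\[
\alpha_e=\frac\kappa N\sum_{g\in\Gcal,\ g\cap e=\emptyset}y_gh^e[g],\qquad\beta_e=\frac\kappa N\sum_{g\in\Gcal,\ g\cap e\ne\emptyset}y_g .
\]
We have $\beta_e=O(1/K)$. In the first case this follows from Lemma~\ref{lem:pairs}, with $\beta_e=0$ if $j=J+1$. In the second, \eqref{eq:I2} gives $\kappa\,y^j(S\cup\{w\})\le3b\delta_j/s_w\le6b/K$ for each $w\in e$. Also $\sum_{e\cap S=\emptyset}y_e\beta_e\le k$, since $a(g)\le k$. The coefficients $\kappa y_g/N$ sum to at most one, so Lemma~\ref{lem:h} and Cauchy--Schwarz control $\alpha_e$. Altogether,
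\begin{equation}\label{eq:D}
|D_e|=O(\eta),\qquad\sum_{e\cap S=\emptyset}y_eD_e^2=O(\eta).
\end{equation}

Next we compute the drift of $N$. The items of $\Gcal$ are either all active or all inactive. In the former case, the factor $1/\theta_j$ cancels the indicator in \eqref{eq:drift}. Splitting $a(g)$ according to whether $e$ meets $S$, we get
\[
\dot N=-N\sum_{e\cap S=\emptyset}y_eD_e-\Bigl(\sum_{w\in S}a(w)-a(S)\Bigr)(N-b).
\]
The bracket is nonnegative, and it vanishes when $|S|=1$. So in both cases
\[
p\dot N/N\le-p\sum_{e\cap S=\emptyset}y_eD_e .
\]

Let $Y=y_f(N/N_0)^p$, with $Y=0$ once $f$ is gone. Discarding cannot increase $Y$. Selections meeting $f$ send $Y$ to zero at rate $a(f)$, which cancels the term $a(f)$ in \eqref{eq:drift}. Hence the expected rate of change of $Y$, divided by $Y$, is at most
\[
\sum_{e\cap f=\emptyset}y_e\Bigl((1+h^e[f])(1+D_e)^p-1-h^e[f]-pD_e\Bigr)+|p|\sum_{\substack{e\cap S=\emptyset\\e\cap f\ne\emptyset}}y_e|D_e| .
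\]
Since $|pD_e|\le1$, the large bracket is $O(p^2D_e^2+h^e[f]^2)$. By \eqref{eq:D}, Lemma~\ref{lem:h} and $a(f)\le k$, the whole expression is $O(T^2\eta)$. For large $C_0$ this is at most $1/(J+1)$.

Stop when the condition is first triggered, just before the resulting discard, or when it ceases to be in force. Up to then, $Y\exp(-\tau/(J+1))$ is a nonnegative supermartingale. The process lasts for time $(J+1)T$, so the stopped value of $Y$ has expectation at most $\exp(T)\,x_f$. The lemma follows from \eqref{eq:trigger}. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:layer}.} Fix a non-loop item $f$. Apart from discarding, the expected rate of change of $y_f$ is $-y_f$ while $f$ is active, and zero otherwise. While active, $f$ is selected at rate $y_f$. Therefore
\[
y_f+\mathbf 1[f\text{ has been selected}]+(\text{discarded weight of }f)
\]
is a bounded martingale. The same rate shows that the expected weight of $f$ at the end of its stage is at most $\exp(-T)x_f$.

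At most $(2^k-1)(J+1)$ conditions can cause $f$ to be discarded earlier. By Lemma~\ref{lem:discard}, $f$ is selected with probability at least $(1-2^k(J+1)\exp(-T))x_f$. At most one copy of an edge is selected, so we may sum over its copies. \qed

\section{Results for stable matchings}\label{sec:stable}

By Lemma~\ref{lem:linear} we may assume that all preferences are linear orders. In both proofs we add the spread conditions as extra rows in Scarf's lemma.

\subsection{Covering the blocking coalitions (Proof of Theorem~\ref{thm:local})}

If $t<2k$, take $M$ and $\Fcal$ empty and $X=V$. Otherwise put $\delta=k/t$. Apply Lemma~\ref{lem:scarf} with one column per coalition and the rows $x(S)\le\delta^{|S|-1}$ for $1\le|S|\le k$. The row of a single agent uses that agent's order, and the other rows rank arbitrarily.

Let $\Fcal$ consist of the sets of size at least two whose rows are tight. For each $v$, the values $x(S)$ over the $r$-sets containing $v$ sum to at most $\binom{k-1}{r-1}\le k^{r-1}$. So at most $(k/\delta)^{r-1}=t^{r-1}$ of these sets are tight, and $\Fcal$ is $t$-thin.

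Round $x$ by Theorem~\ref{thm:round}, and let $X$ be the set of unmatched agents with $x(v)=1$. Its expected size is $O(n\log^2t/t)$, and we fix an outcome meeting this bound. Suppose that a coalition $e$ avoids $X$ and contains no member of $\Fcal$. Then $e$ is dominated in the row of some $v\in e$. This agent has $x(v)=1$ and is not in $X$, so it is matched within the support of $x$. It therefore likes $M(v)$ at least as much as $e$, and $e$ does not block. \qed

\subsection{Counting the blocking coalitions (Proof of Theorem~\ref{thm:count})}

A single level is not enough here. The coalitions meeting $X$ may number about $n\Delta/t$, and those containing a member of $\Fcal$ about $n\Delta\delta t$, which gives only $\sqrt\delta$. Instead, we require more spread further down each agent's list.

There are at most $n\Delta$ coalitions, so we may assume that $\delta$ is small in terms of $k$. Put $T=\log(1/\delta)$ and $J=\lceil\sqrt T\rceil$, and take $K$ as in Theorem~\ref{thm:layer}. Set
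\[
R=(K\delta)^{-1/(J+1)},\qquad q_j=R^{-j}.
\]
Then $K=\exp(O(\sqrt T))$ and $2^{k+1}\le R\le\exp(\sqrt T)$. Also $q_{J+1}=K\delta$, and $\delta_j\ge\delta$ for all $j\le J$.

Apply Lemma~\ref{lem:scarf} to the system \eqref{eq:tail}--\eqref{eq:cap}, with a column $(e,j)$ for each variable $x^j_e$. Row $(v,j)$ of \eqref{eq:tail} ranks its columns by the order of $v$, placing lower levels first among copies of one coalition. The rows $(S,j)$ of \eqref{eq:cap} rank arbitrarily. Call $e$ \emph{capped at level $j$} if it contains a set $S$, with $|S|\ge2$, whose row $(S,j)$ is tight.

\begin{lemma}\label{lem:mass}
The total weight $W_j=\sum_ex^j_e$ of level $j$ is at most $2nq_j$.
\end{lemma}

\begin{proof}
Clearly $W_0\le n$. Let $j\ge1$. If row $(S,j-1)$ is tight, then $x^j(S)\le R^{-2}x^{j-1}(S)$. So the coalitions capped at level $j-1$ contribute at most $2^kR^{-2}W_{j-1}$ to $W_j$. By induction this is at most $nq_j$.

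Let $e$ be any other coalition with $x^j_e>0$. Column $(e,j-1)$ is dominated in a row $(v,l)$ with $v\in e$ and $l\ge j-1$. If $l\ge j$, that row would contain the positive column $(e,j)$, which it ranks lower. Hence $l=j-1$, and the tightness of this row gives $x^j(v)\le q_j$. Charging $e$ to $v$, these coalitions contribute at most $nq_j$. \qed
\end{proof}

By Lemma~\ref{lem:mass}, at most $2^kW_j/(q_j\delta_j^{r-1})\le2^{k+1}n\delta_j^{1-r}$ sets of size $r$ are tight at level $j$. So the number of coalitions capped at level $j$ is at most
\begin{equation}\label{eq:capped}
\sum_{r=2}^k2^{k+1}n\Delta\,(\delta/\delta_j)^{r-1}=O(n\Delta\delta/\delta_j).
\end{equation}

Round by Theorem~\ref{thm:layer}, whose relative loss is $\varepsilon=2^k(J+1)\delta$. If $e$ is not capped at level $j$, then column $(e,j)$ is dominated in a row $(v,l)$ with $l\ge j$. Thus $v$ has weight at least $1-q_{j+1}$ on coalitions that it likes at least as much as $e$. So $e$ blocks with probability at most $q_{j+1}+\varepsilon$. Taking the largest such $j$ gives
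\[
\Pr[e\text{ blocks}]\le\varepsilon+q_{J+1}+\sum_{j=0}^Jq_j\,\mathbf 1[e\text{ is capped at level }j].
\]
This also holds if $e$ is capped at every level, because $q_0=1$. We sum over $e$, using \eqref{eq:capped} and $q_j/\delta_j=KR$. The expected number of blocking coalitions is
\[
O\bigl((J+1)KR\,n\Delta\delta\bigr)=n\Delta\delta\exp(O(\sqrt T)).
\]
This proves the theorem. \qed

\section{Lower bounds for cyclic markets (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

The construction blows up an odd ring in the style of Bir\'o and McDermid \cite{BM}. It completes the lists with a counting version of the chains of admirers of Lam and Plaxton \cite{LP}. Given a matching, a \emph{fan of width $w$} consists of an agent and a set of at least $w$ agents on each other side, such that all coalitions formed from them block.

Let $m$ be odd, and fix an odd $\ell>k$. Create groups $X_i$ of size $m$, for $i\in\mathbb Z_\ell$, with consecutive groups on different sides. This is possible because $k\ge3$. \emph{Team $i$} consists of $X_i$, $X_{i+1}$, and $k-2$ private groups of size $2m$, one on each remaining side. All these groups and their agents are \emph{primary}.

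A primary agent starts its list with the group on the next side in each of its teams. We call these entries \emph{eligible}. Agents of $X_i$ rank the group of team $i$ above that of team $i-1$.

On groups, eligibility forms a ring of $\ell$ directed $k$-cycles, with consecutive cycles sharing one node. Any other cycle passes through all $\ell>k$ groups $X_i$. So a coalition in which every successor is eligible lies within one team. We call it a \emph{team coalition}.

For each primary group $D_0$, on side $\sigma$ say, add its own auxiliary groups $D_1,\dots,D_L$, where $L=(k-1)^2$. Group $D_i$ lies on side $\sigma-i$ and has size $|D_0|+im$. Its agents start their lists with $D_{i-1}$. For $0\le i\le L-k+1$, the lists in $D_i$ then continue with $D_{i+k-1}$.

We have used $O(m)$ agents. Choose an odd $m=\Theta(d)$ so that they fit, and pad each side to $d$ agents. Orders within groups, and all remaining parts of the lists, are arbitrary.

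\begin{lemma}\label{lem:fan}
Every matching of this market has a fan of width $m/2$.
\end{lemma}

\begin{proof}
By the choice of sizes, each $D_i$ with $i\ge1$ has at least $m$ agents without a successor in $D_{i-1}$. These agents prefer every member of $D_{i-1}$ to their current state. Suppose that some $v\in D_i$, with $0\le i\le L-k+1$, is unmatched or has a successor ranked below $D_{i+k-1}$. Then $v$ and these agents of $D_{i+1},\dots,D_{i+k-1}$ form a fan of width $m$. So assume that there is no such $v$.

Consider a primary agent whose successor is not eligible. That successor lies in its group $D_{k-1}$. By induction, for $1\le j\le k-1$ its $j$th successor lies in some $D_i$ with $k-j\le i\le j(k-1)$. So it is the only primary agent of its coalition. It follows that a primary agent with an eligible successor is in a team coalition.

Let $n_i$ be the number of coalitions of team $i$ in the matching, and put $z_i=m-n_i$. The number of agents of $X_{i+1}$ in no team coalition is $u_i=z_i+z_{i+1}-m$. The sum $\sum_iu_i=\ell m-2\sum_in_i$ is odd, and hence positive. Expanding both sides shows that $\sum_iz_iu_i=\sum_iz_{i+1}u_i$. Therefore
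\[
\sum_iz_iu_i=\frac12\sum_i(m+u_i)u_i\ge\frac m2\sum_iu_i ,
\]
and some $i$ has $u_i\ge1$ and $z_i\ge m/2$.

Take an agent of $X_{i+1}$ in no team coalition, and the $z_i$ agents of $X_i$ in no coalition of team $i$. From each private group of team $i$, take $m$ agents in no team coalition. All of them prefer the next group of team $i$ to their current successor, so they form a fan. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.} A fan of width $m/2$ contains $\Omega(d^{k-1})$ blocking coalitions. A disjoint union of copies of the market satisfies the hypothesis of Theorem~\ref{thm:count} with $\Delta=d^{k-1}$ and $\delta=1/d$. If it has $n$ agents, every matching has $\Omega(nd^{k-2})=\Omega(n\Delta\delta)$ blocking coalitions.

For Theorem~\ref{thm:local}, choose $d=\Theta(t)$ with $m>2^{k+1}t$, and let $\Fcal$ be $t$-thin. Pick a coalition uniformly from a fan, and fix $r\ge2$ of the sides. Condition on the member from one of them, choosing the side of the fan's single agent if it is among them. The $r$ members then form a set of $\Fcal$ with probability at most $(2t/m)^{r-1}<2^{-k}$. So some coalition of the fan contains no member of $\Fcal$. Hence $X$ must meet every copy, and $|X|=\Omega(n/t)$. \qed

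\end{document}
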